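# Detecting Rectifiability Through the Probability Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability flow of a diffusion model is a diffeomorphism between any two positive times, but its equation is singular at time zero, where the data are. We ask when a data point nevertheless has a single latent code, and show that the answer is governed by rectifiability. Suppose the data have a density with respect to $k$-dimensional Hausdorff measure on an arbitrary $k$-dimensional subset of $\mathbb R^n$. Given the data point, the variance of the code at time $t$, divided by $t$, converges as $t\to0$. The limit is exactly $n-k$ on the rectifiable part of the data and at most $n-k-1$ on the rest. In codimension one, the flow is therefore deterministic if and only if the data are purely unrectifiable. For arbitrary data, we identify the encoder at time zero, prove that uncertainty forces a Jones square function to be finite, and deduce that the flow is deterministic whenever the data have dimension greater than $n-1$.

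## 1 Introduction

The probability flow [17] replaces the stochastic sampler of a diffusion model by an ordinary differential equation with the same marginals. Run backward, it decodes noise into data. Run forward, it serves as an encoder for inversion, interpolation and editing [16]. These uses treat the latent code as a function of the data point.

Zhang, Yin, Li and Xie [22] made this certainty their object of study. They measure it by a Conditional Standard Deviation (CSD), which vanishes for the continuous flow between positive times, and they design a discrete flow to keep it small. Their analysis leaves out time zero. Their appendix notes that solutions starting from a finite data set are not unique there, and that their method does not reach that time. For optimal transport, the model on which they build, it is known exactly which data are always moved by a map [6, 13]. We know of no corresponding theory for the probability flow of singular data.

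This paper develops one. First, for every data distribution, we show that the encoder at time zero is the limit of a practical procedure: add a little noise, then integrate. Second, we show that a random encoder forces the data to be flat, with errors that are square summable over scales. Third, we prove that the codes of a rectifiable point form an asymptotically isometric copy of a standard Gaussian in the normal space. Together these give our main result, Proposition 5. For $(n-1)$-dimensional data it states that

$$\lim_{t\downarrow0}\frac{\text{CSD of the code at time }t\text{ given the data point}}{\sqrt t}=\text{mass of the rectifiable part of the data}.$$

No smoothness, density bound, doubling property or moment condition is assumed. The propositions are proved in the Appendix.

## 2 Background on Probability Flow and Rectifiability

### 2.1 The probability flow

Let $\mu$ be a Borel probability measure on $\mathbb R^n$. Let $G$ be a standard Gaussian vector, independent of everything else. We use the noise level $\sigma=\sqrt t$ as time and put $p_\sigma=\mu*N(0,\sigma^2I)$. The posterior, the denoiser and the predicted noise are

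$$\pi_{\sigma,y}(dz)\propto e^{-|y-z|^2/2\sigma^2}\mu(dz),\qquad m_\sigma(y)=\int z\,d\pi_{\sigma,y},\qquad \varepsilon_\sigma(y)=\frac{y-m_\sigma(y)}{\sigma}.$$

The probability flow of Brownian motion is

$$\frac{dy}{d\sigma}=-\sigma\nabla\log p_\sigma(y)=\varepsilon_\sigma(y).\tag{1}$$

For $\sigma,\tau>0$, its solution map $\Phi_{\sigma,\tau}$ is a diffeomorphism carrying $p_\sigma$ to $p_\tau$. Ornstein–Uhlenbeck flows differ from (1) by a scaling and a change of time [22], so our results transfer to them.

### 2.2 The encoder and its certainty

Take $X_1\sim p_1$ and set $X_\sigma=\Phi_{1,\sigma}(X_1)$. The limit $X_0=\lim_{\sigma\downarrow0}X_\sigma$ exists almost surely and has law $\mu$ (Appendix C.1). This defines the *decoder* $\Phi_{\sigma,0}$ almost everywhere. The *encoder* is the kernel

$$\nu^x_\sigma=\operatorname{Law}(X_\sigma\mid X_0=x)=(\Phi_{1,\sigma})_\#\nu_1^x.$$

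Following [22], and writing $\operatorname{Var}$ for the trace of the covariance, we set

$$\mathrm{CSD}(\sigma)=\mathbb E\big[\operatorname{Var}^{1/2}(X_\sigma\mid X_0)\big].$$

The flow is *deterministic* if $\mathrm{CSD}(\sigma)=0$ for one, and hence every, $\sigma>0$. Equivalently, the decoder is injective outside a Lebesgue null set.

### 2.3 Rectifiability

A finite measure is *$k$-dimensional* if it is absolutely continuous with respect to Hausdorff measure $\mathcal H^k$ and is carried by a set of $\sigma$-finite $\mathcal H^k$ measure. Such a measure is *$k$-rectifiable* if it is carried by countably many Lipschitz images of $\mathbb R^k$. It is *purely unrectifiable* if it vanishes on each such image. Every $k$-dimensional measure splits uniquely into parts of these two kinds.

Balls are closed. The deviation of $\mu$ from an affine $k$-plane $L$ is measured by

$$V_k(x,\rho)=\min_{L}\int_{B(x,\rho)}\frac{\operatorname{dist}(z,L)^2}{\rho^2}\,d\mu(z),\qquad \beta_\mu(x,\rho)^2=\rho^{-k}V_k(x,\rho).$$

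The integral $\int\beta_\mu(x,\rho)^2\,d\rho/\rho$ is *Jones' square function*. We also use the lower local dimension and a smoothed mass:

$$\underline{\dim}_\mu(x)=\liminf_{\rho\downarrow0}\frac{\log\mu(B(x,\rho))}{\log\rho},\qquad \mu^*(x,\rho)=\max_{j\ge0}2^{-j(n+1)}\mu(B(x,2^j\rho)).$$

## 3 Probability flow of arbitrary data

### 3.1 The encoder at time zero

Equation (1) need not select one trajectory from a data point. Adding vanishing noise does select one distribution of trajectories.

**Proposition 1.** *Let $\mu$ be arbitrary.*

*(a) For every $\tau>0$ and every bounded Lipschitz $f$,*
$$\mathbb E f\big(\Phi_{\sigma,\tau}(x+\sigma G)\big)\longrightarrow\int f\,d\nu_\tau^x\quad\text{in }L^2(\mu)\text{ as }\sigma\downarrow0.$$
*For $\mu$-a.e. $x$ and every $\tau$, the measure $\nu^x_\tau$ is the law of a $\tau$-Lipschitz function of $G$.*

*(b) For $\mu$-a.e. $x$, the eigenvalues of $\Sigma_\sigma(x)=\sigma^{-2}\operatorname{Cov}(\nu_\sigma^x)$ converge to limits in $[0,1]$ as $\sigma\downarrow0$. Their sum increases as $\sigma$ decreases.*

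We call the sum of these limits the *uncertainty* $U(x)$, and the number of nonzero limits the *rank* $r(x)$. Thus

$$U(x)=\lim_{\sigma\downarrow0}\frac{\operatorname{Var}(X_\sigma\mid X_0=x)}{\sigma^2}\le r(x),\qquad \lim_{\sigma\downarrow0}\frac{\mathrm{CSD}(\sigma)}{\sigma}=\int\sqrt U\,d\mu.\tag{2}$$

By monotonicity, $r(x)=0$ exactly when $\nu^x_\sigma$ is a point mass for every $\sigma$.

### 3.2 Uncertainty forces flatness

Two trajectories can end at the same point only if the data are thin in the direction that separates them. The next statement makes this quantitative.

**Proposition 2.** *Let $\mu$ be arbitrary and $0\le k\le n-1$. For $\mu$-a.e. $x$ with $r(x)\ge n-k$,*
$$\int_0^1\frac{V_k(x,\rho)}{\mu^*(x,\rho)}\,\frac{d\rho}{\rho}<\infty.\tag{3}$$

**Proposition 3.** *For arbitrary $\mu$, we have $r(x)\le n-\underline{\dim}_\mu(x)$ at $\mu$-a.e. $x$. In particular, the flow is deterministic if $\mu$ vanishes on all Borel sets of Hausdorff dimension at most $n-1$.*

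This last hypothesis is the one under which McCann [13] proved that monotone transport is given by a map.

## 4 Probability flow of $k$-dimensional data

### 4.1 Rectifiable data have Gaussian fibers

For data with a density on a linear subspace, the normal component of $X_\sigma/\sigma$ is a standard Gaussian that the decoder discards. The same structure survives on any rectifiable set, whatever other mass accumulates near it.

**Proposition 4.** *Let $\mu$ be arbitrary, and suppose $\mu|_E$ is $k$-rectifiable, where $0\le k\le n-1$. For $\mu$-a.e. $x\in E$ there are injective 1-Lipschitz maps $F_\sigma^x:\mathbb R^{n-k}\to\mathbb R^n$, $\sigma>0$, with the following properties.*

1. *For each $z$, the curve $\sigma\mapsto x+\sigma F^x_\sigma(z)$ solves (1) and tends to $x$ as $\sigma\downarrow0$.*
2. *The measure $\nu_\sigma^x$ is the law of $x+\sigma F^x_\sigma(Z)$, where $Z\sim N(0,I_{n-k})$.*
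3. *The distance $|F^x_\sigma(z)-F^x_\sigma(z')|$ increases to $|z-z'|$ as $\sigma\downarrow0$.*

*Consequently $U(x)=r(x)=n-k$.*

### 4.2 Certainty characterizes rectifiability

**Proposition 5 (main result).** *Let $1\le k\le n-1$. Suppose $\mu|_E$ is $k$-dimensional, with rectifiable part $\mu|_{E_{\rm rect}}$. Then, $\mu$-almost everywhere,*
$$U=r=n-k\ \text{ on }E_{\rm rect},\qquad U\le r\le n-k-1\ \text{ on }E\setminus E_{\rm rect}.$$
*In particular:*

*(a) A $k$-dimensional probability measure is rectifiable if and only if $\mathrm{CSD}(\sigma)/\sigma\to\sqrt{n-k}$.*

*(b) For an $(n-1)$-dimensional probability measure, $\mathrm{CSD}(\sigma)/\sigma\to\mu(E_{\rm rect})$. Its flow is deterministic if and only if the measure is purely unrectifiable.*

The determinism criterion also holds at infinite horizon when the support is bounded. Indeed, $\frac{d}{d\sigma}(X_\sigma/\sigma)=-m_\sigma(X_\sigma)/\sigma^2$, where $m_\sigma$ is bounded and $\|\nabla m_\sigma\|=O(\sigma^{-2})$. So the Gaussian code $\lim_{\sigma\to\infty}X_\sigma/\sigma$ is a bi-Lipschitz function of $X_1$. Part (b) thus decides when the Kim–Milman map [10] onto such data is invertible almost everywhere.

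## 5 Related Work

The flow appears in [10] as a construction of transport maps and in [16, 17] as a sampler. Khrulkov et al. [9] proposed that it is the optimal transport map. Lavenant and Santambrogio [11] disproved this in general, and [22] proved it between positive times for collinear data. Our starting point is that $\nabla m_\sigma$ is a normalized covariance. Using such Hessian bounds to compare trajectories is standard; see [10, 14].

At time zero, Wan et al. [20] prove that sampling trajectories converge for a class of data that includes submanifolds. Cont [4] shows that data on a lower-dimensional manifold can prevent the existence of a regular Lagrangian flow of the ambient space from that endpoint. The score at small noise is known to reflect the support and the dimension of data on smooth sets [3, 15, 18]. The denoising error is related to information dimension in [21]. Our results concern the conditional law of trajectories with a common endpoint, and they distinguish between measures of the same dimension.

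Square functions were brought into the study of rectifiability by Jones [8] and by David and Semmes [5]. We use the characterization due to Tolsa [19] and to Azzam and Tolsa [2]. What is proved here is the passage, in both directions, between their square function and the flow. Bounding dimension by averaging entropy over scales, as in our proof of Proposition 3, is an established method; see [7].

## 6 Examples

**Finite data sets.** Atomic measures are $0$-rectifiable. For the empirical distributions of [22], Proposition 4 gives $\mathrm{CSD}(\sigma)\sim\sigma\sqrt n$, the largest value allowed by (2).

**The gap in Proposition 5 is sharp.** Place a purely unrectifiable $k$-dimensional measure in $\mathbb R^{k+1}\subset\mathbb R^n$. The flow splits as a product. The first factor is deterministic by Proposition 5(b), and the second is $\sigma$ times a standard Gaussian. Hence $U=n-k-1$.

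**Small dimension does not imply uncertainty.** Let $\mu$ be the natural measure on a strongly separated self-similar set of dimension $\alpha>0$ that lies in no hyperplane. Each small ball centered on the set contains a copy of the set of comparable size. Thus $V_{n-1}(x,\rho)\ge c\rho^\alpha$, while $\mu^*(x,\rho)\le C\rho^\alpha$. The integral (3) diverges, so the flow is deterministic, however small $\alpha$ is.

**Optimal transport can be deterministic when the flow is not.** Let $W$ be a typical Brownian path. Let $\mu$ be normalized arclength on the graph of $u\mapsto\int_0^uW$, $0\le u\le1$. This graph is $C^1$, so $U=1$.

The graph meets every $C^2$ curve in zero length. Otherwise $W$ would agree with a $C^1$ function on a set of positive measure, whereas it is approximately differentiable almost nowhere. The graph of a difference of convex functions is covered, up to zero length, by countably many $C^2$ curves, so it too is $\mu$-null. By [6], the quadratic optimal plan from $\mu$ to $p_\sigma$ is given by a map. The coupling $(X_0,X_\sigma)$ is not.

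## 7 Discussion

For $k$-dimensional data, the uncertainty of the probability flow separates the rectifiable part from the rest by a gap of at least one. In codimension one this settles whether the flow is deterministic.

We do not obtain an exact criterion for every measure. Condition (3) is necessary for rank at least $n-k$, but it is not always sufficient. For example, take the law of $\sum_j\pm2^{-j^2}e_j$, where the signs are independent and fair and $e_j$ alternates between the two coordinate vectors of $\mathbb R^2$. It satisfies (3) with $k=1$. Yet its flow is a product of monotone transports between nonatomic measures, and so is deterministic. We also leave open whether $U=r$ always holds, and whether Proposition 5 extends to all measures absolutely continuous with respect to $\mathcal H^k$. All results concern the exact score.

# Appendix

## A Overview of the proofs

The distance between two trajectories, divided by $\sigma$, increases as $\sigma$ decreases. Its growth is governed by the symmetrized relative entropy of their posteriors. For two trajectories drawn independently given their endpoint, this normalized distance stays bounded, so the relative entropy is summable over scales. Since the log-ratio of two posteriors is affine, small relative entropy places the data near a hyperplane. This gives Propositions 1–3.

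For Proposition 4, we show that the flow nearly preserves normal distances while trajectories stay within $O(\sigma)$ of a rectifiable point. Square summability of the flatness errors does not by itself keep them there. That step uses a maximal inequality and a continuity argument.

## B Theorems used in the proofs

**Theorem A** ([19, Theorem 1.1]). *If $\lambda$ is a finite $k$-rectifiable measure on $\mathbb R^n$, $1\le k\le n-1$, then $\int_0^\infty\beta_\lambda(x,\rho)^2\,d\rho/\rho<\infty$ for $\lambda$-a.e. $x$.*

**Theorem B** ([2]). *Let $\lambda$ be a finite Borel measure. Suppose that for $\lambda$-a.e. $x$ the same integral is finite and $0<\limsup_{\rho\downarrow0}\rho^{-k}\lambda(B(x,\rho))<\infty$. Then $\lambda$ is $k$-rectifiable.*

**Theorem C** ([12, Chapters 2 and 6], [1, Theorem 2.83]). *Let $\lambda$ be a finite Borel measure on $\mathbb R^n$.*

1. *Averages of a function in $L^1(\lambda)$ over shrinking centered balls converge to it $\lambda$-a.e. The centered maximal operator is of weak type $(1,1)$. Also, $\liminf_{\rho\downarrow0}\rho^{-n}\lambda(B(x,\rho))>0$ for $\lambda$-a.e. $x$.*
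2. *The set $\{\underline{\dim}_\lambda\le a\}$ has Hausdorff dimension at most $a$.*
3. *If $\lambda$ is $k$-dimensional, then $0<\limsup_{\rho\downarrow0}\rho^{-k}\lambda(B(x,\rho))<\infty$ for $\lambda$-a.e. $x$.*
4. *If $\lambda$ is $k$-rectifiable, then for $\lambda$-a.e. $x$ the measures $\rho^{-k}\lambda(x+\rho\,\cdot)$ converge vaguely to $\theta\mathcal H^k|_T$, where $T$ is a linear $k$-plane and $0<\theta<\infty$.*

Large scales never affect finiteness of the square function. Taking $L$ through $x$ and applying Fubini's theorem gives

$$V_k(x,\rho)\le\mu(B(x,\rho)),\qquad\int_0^\infty V_k(x,\rho)\,\frac{d\rho}\rho\le\frac12.\tag{4}$$

## C Proofs

### C.1 Preliminary estimates

The field $\varepsilon_\sigma(y)$ is smooth. Jensen's inequality under the posterior gives
$$e^{|\varepsilon_\sigma(y)|^2/2}\le\Big(\int e^{-|y-z|^2/2\sigma^2}d\mu(z)\Big)^{-1}.$$
So the field grows at most linearly in $y$, locally uniformly in $\sigma>0$, and the flow is globally defined. The continuity equation gives $X_\sigma\sim p_\sigma$.

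If $X\sim\mu$, then $\varepsilon_\sigma(X+\sigma G)=\mathbb E[G\mid X+\sigma G]$. Hence, for $q\ge1$ and Borel $B$,

$$\mathbb E\big[|\varepsilon_\sigma(X_\sigma)|^q;\,X_\sigma\in B\big]\le\mathbb E\big[|G|^q;\,X+\sigma G\in B\big].\tag{5}$$

Integrating (1) shows that $X_0$ exists, has law $\mu$, and satisfies

$$\|X_\tau-X_\sigma\|_q\le(\tau-\sigma)\|G\|_q\qquad(0\le\sigma\le\tau).\tag{6}$$

The function $h=\log(d\pi_{\sigma,y'}/d\pi_{\sigma,y})$ is affine, with gradient $(y'-y)/\sigma^2$. Thus the symmetrized relative entropy of the two posteriors is

$$J_\sigma(y,y')=\int h\,(e^h-1)\,d\pi_{\sigma,y}=\frac{\langle m_\sigma(y')-m_\sigma(y),\,y'-y\rangle}{\sigma^2}\ge0.$$

For two solutions of (1), differentiation gives

$$-\sigma\frac{d}{d\sigma}\frac{|y'_\sigma-y_\sigma|^2}{\sigma^2}=2J_\sigma(y_\sigma,y'_\sigma).\tag{7}$$

In particular, $\Phi_{\sigma,\tau}$ is $(\tau/\sigma)$-Lipschitz for $0<\sigma\le\tau$.

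Let $X^1,\dots,X^n$ be further copies of the trajectory $(X_\sigma)$, with all $n+1$ trajectories independent given their common endpoint $X_0$. Put $\delta^i_\sigma=(X^i_\sigma-X_\sigma)/\sigma$. By (6) and (7), the quantities $|\delta^i_\sigma|$ and $|\delta^i_\sigma-\delta^j_\sigma|$ increase, as $\sigma\downarrow0$, to limits with all moments finite. Define measures
$$\kappa_\sigma(B)=\mathbb E\big[J_\sigma(X_\sigma,X^1_\sigma);\,X_0\in B\big],$$
with total mass $|\kappa_\sigma|$. Integrating (7) yields

$$\int_0^\infty|\kappa_\sigma|\,\frac{d\sigma}\sigma\le2n.\tag{8}$$

Fix $D=2n+4$. Call $B(x,\rho)$ *$A$-doubling* if $\mu(B(x,R\rho))\le AR^D\mu(B(x,\rho))$ for all $R\ge1$.

**Lemma C.1.** *If $B(x,\rho)$ is $A$-doubling and $R\ge2$, then*
$$\mathbb P\big(|X_\rho-x|>R\rho\ \big|\ X_0\in B(x,\rho)\big)\le C_nA/R.$$

*Proof.* A trajectory in this event travels a distance at least $R\rho/2$ inside $B(x,R\rho)$ before time $\rho$. By Jensen's inequality it satisfies
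$$\frac1\rho\int_0^\rho|\varepsilon_\sigma(X_\sigma)|^{D+1}\mathbf 1_{\{X_\sigma\in B(x,R\rho)\}}\,d\sigma\ge(R/2)^{D+1}.$$
By (5), the expectation of the left side is at most
$$\mathbb E\big[|G|^{D+1}\mu(B(x,(R+|G|)\rho))\big]\le C_nAR^D\mu(B(x,\rho)).$$
Apply Markov's inequality. $\square$

### C.2 Proof of Proposition 1

*(a)* For bounded Borel $f$, write
$$Q_\sigma f(x)=\mathbb Ef(\Phi_{\sigma,\tau}(x+\sigma G)),\qquad\bar f(x)=\int f\,d\nu_\tau^x.$$
Decompose $f=\bar f\circ\Phi_{\tau,0}+f^\circ$, so that $\mathbb E[f^\circ(X_\tau)\mid X_0]=0$.

The variable $W_\sigma=\Phi_{\sigma,0}(X_0+\sigma G)$ has law $\mu$, and $\|W_\sigma-X_0\|_2\le2\sigma\sqrt n$ by (6). Approximating $\bar f$ in $L^2(\mu)$ by bounded Lipschitz functions gives $\bar f(W_\sigma)\to\bar f(X_0)$ in $L^2$. Therefore $Q_\sigma(\bar f\circ\Phi_{\tau,0})\to\bar f$ in $L^2(\mu)$.

Next put $g=Q_\sigma f^\circ$ and $\tilde g(y)=\int g\,d\pi_{\sigma,y}$. Conditioning on $X_0+\sigma G$, which has the law of $X_\sigma$, gives
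$$\|g\|_{L^2(\mu)}^2=\mathbb E\big[\tilde g(X_\sigma)f^\circ(X_\tau)\big]=\mathbb E\big[(\tilde g(X_\sigma)-\tilde g(X^1_\sigma))f^\circ(X_\tau)\big]\le\|f^\circ\|_\infty^2|\kappa_\sigma|^{1/2}.$$
The second equality uses conditional independence, and the inequality is Pinsker's. So $Q_\sigma f\to\bar f$ along any sequence $\sigma\to0$ on which $|\kappa_\sigma|\to0$.

Now let $f$ also be Lipschitz, and fix $\eta>0$. By (8), we can choose $\sigma'\in[\sigma,(1+\eta)\sigma]$ with $|\kappa_{\sigma'}|\to0$ as $\sigma\to0$. By (6) and (7),
$$\|Q_\sigma f-Q_{\sigma'}f\|_{L^2(\mu)}\le\operatorname{Lip}(f)\frac\tau{\sigma'}\big\|\Phi_{\sigma,\sigma'}(X_0+\sigma G)-X_0-\sigma'G\big\|_2\le2\sqrt n\,\tau\eta\operatorname{Lip}(f).$$
Since $\eta$ is arbitrary, the full limit follows.

Take $\tau=1$ and a countable convergence-determining family of such $f$. We obtain one sequence $\sigma_i\downarrow0$ for which, at $\mu$-a.e. $x$,

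$$\operatorname{Law}\big(\Phi_{\sigma_i,\tau}(x+\sigma_iG)\big)\longrightarrow\nu^x_\tau\quad\text{weakly}.\tag{9}$$

Composing with $\Phi_{1,\tau}$ extends (9) to every $\tau>0$. The functions of $G$ in (9) are eventually $\tau$-Lipschitz. Their laws are tight, so their values at the origin are bounded. The Arzelà–Ascoli theorem gives a $\tau$-Lipschitz limit with law $\nu^x_\tau$.

*(b)* Part (a) and the Gaussian Poincaré inequality give $\Sigma_\sigma(x)\preceq I$. The trace equals $\frac12\mathbb E[|\delta^1_\sigma|^2\mid X_0=x]$, which is monotone by (7).

For $1\le d\le n$, let $\mathsf G^d_\sigma$ be the Gram matrix of $\delta^1_\sigma,\dots,\delta^d_\sigma$. By polarization, it converges almost surely to a matrix $\mathsf G^d_0$. Writing $e_d$ for the $d$-th elementary symmetric function of the eigenvalues, we have
$$\mathbb E[\det\mathsf G^d_\sigma\mid X_0=x]=(d+1)!\,e_d(\Sigma_\sigma(x)).$$
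To see this, apply the Cauchy–Binet formula. For each choice of $d$ coordinates, use the classical identity $\mathbb E\det(v_0,\dots,v_d)^2=(d+1)!\det\mathbb E[v_0v_0^\top]$ for independent identically distributed vectors, here with first entry $1$.

By dominated convergence, every $e_d(\Sigma_\sigma(x))$ converges, and hence so do the eigenvalues. Moreover, for $\mu$-a.e. $x$,

$$r(x)\ge d\iff\mathbb P(\det\mathsf G^d_0>0\mid X_0=x)>0.\tag{10}$$

$\square$

### C.3 Proof of Proposition 2

Put $d=n-k$. For $\ell\in\mathbb N$, let $\mathcal A_\ell$ be the event that $\mathsf G^d_\sigma\succeq I/\ell$ for all $\sigma\le1/\ell$. Let $E_\ell$ consist of the points $x$ such that, for all $\rho\le1/\ell$,
$$\mu(B(x,\rho))\ge\rho^n/\ell,\qquad\mathbb P(\mathcal A_\ell\mid X_0\in B(x,\rho))\ge1/\ell.$$
By (10) and Theorem C(1), the sets $E_\ell$ cover almost all of $\{r\ge d\}$. Fix $\ell$. Constants below depend only on $n$ and $\ell$.

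**Step 1: doubling balls.** Suppose $x\in E_\ell$, $\rho\le1/\ell$, and $B=B(x,\rho)$ is $2^D$-doubling. We claim that

$$V_k(x,\rho)\le C\kappa_\rho(B).\tag{11}$$

By Lemma C.1, there is $R=R(n,\ell)$ such that the event
$$\mathcal B=\mathcal A_\ell\cap\{X_0\in B,\ |X_\rho-x|\le R\rho\}$$
has probability at least $\mu(B)/(2\ell)$.

Work on $\mathcal B$, and put $y=X_\rho$. The weight $e^{-|y-z|^2/2\rho^2}$ is at least $e^{-(R+1)^2/2}$ on $B$. By doubling, its total integral is at most $C\mu(B)$. Hence $\pi_{\rho,y}\ge c\,\mu|_B/\mu(B)$.

Let $h_i=\log(d\pi_{\rho,X^i_\rho}/d\pi_{\rho,y})$ for $1\le i\le d$. These affine functions have gradients $\delta^i_\rho/\rho$. Since $\mathsf G^d_\rho\succeq I/\ell$, their common zero set is a $k$-plane $L$, and
$$\operatorname{dist}(z,L)^2\le\ell\rho^2\sum_ih_i(z)^2.$$
Using $h(e^h-1)\ge\frac12\min(h^2,1)$, we obtain
$$\int_B\min\Big(\frac{\operatorname{dist}(z,L)^2}{\rho^2},1\Big)d\mu(z)\le C\mu(B)\sum_{i=1}^dJ_\rho(X_\rho,X^i_\rho).$$

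The left side is at least $V_k(x,\rho)/9$. Indeed, if $L$ meets $B(x,2\rho)$, the distance is at most $3\rho$ throughout $B$. Otherwise the left side equals $\mu(B)$, and (4) applies. Taking expectations over $\mathcal B$ proves (11).

**Step 2: all balls.** Given $x\in E_\ell$ and $\sigma\le1/\ell$, choose $j\ge0$ to maximize $2^{-jD}\mu(B(x,2^j\sigma))$, and put $\rho=2^j\sigma$. Then $B(x,\rho)$ is $2^D$-doubling, and
$$\sigma^n/\ell\le\mu(B(x,\sigma))\le2^{-jD}\mu(B(x,\rho)).$$
It follows that $\rho\le\ell^{1/D}\sigma^{1-n/D}$. This is at most $1/\ell$ when $\sigma$ is below a threshold $\sigma_\ell>0$. We also have
$$V_k(x,\sigma)\le4^jV_k(x,\rho),\qquad\mu^*(x,\sigma)\ge2^{j(D-n-1)}\mu(B(x,\sigma)).$$
Thus (11) gives, for $\sigma\le\sigma_\ell$,
$$\frac{V_k(x,\sigma)}{\mu^*(x,\sigma)}\le C\sum_{j\ge0}2^{-j(n+1)}\frac{\kappa_{2^j\sigma}(B(x,2^j\sigma))}{\mu(B(x,\sigma))}.$$

Covering by balls of radius $\sigma/2$ shows that $\int_{B(z,2^j\sigma)}\mu(B(x,\sigma))^{-1}d\mu(x)\le C2^{jn}$ for every $z$. By Fubini's theorem,
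$$\int_{E_\ell}\frac{V_k(x,\sigma)}{\mu^*(x,\sigma)}\,d\mu(x)\le C\sum_{j\ge0}2^{-j}|\kappa_{2^j\sigma}|.$$
By (8), this is integrable against $d\sigma/\sigma$ on $(0,\sigma_\ell)$. On the remaining scales, $V_k/\mu^*\le1$. $\square$

### C.4 Proof of Proposition 3

Theorem C(1) gives $\underline{\dim}_\mu\le n$ almost everywhere. If the inequality fails, then for some $k\le n-1$ we have $r\ge n-k$ and $\underline{\dim}_\mu>k$ on a set of positive measure. Proposition 2 then provides a bounded set $F$ with $\mu(F)>0$, and constants $A,\alpha>0$, such that
$$\mu(B(x,\rho))\le A\rho^{k+\alpha}\qquad(x\in F,\ \rho>0),$$
and such that the function $e(\sigma)=\int_FV_k(x,\sigma)/\mu^*(x,\sigma)\,d\mu(x)$ satisfies $\int_0^1e(\sigma)\,d\sigma/\sigma<\infty$.

Consider the grid of cubes $Q$ of diameter $\sigma$ with a vertex at the origin. Put
$$v_Q=\min_L\sigma^{-2}\int_{Q\cap F}\operatorname{dist}(z,L)^2d\mu,\qquad\mu_Q^*=\sup_{x\in Q}\mu^*(x,\sigma).$$
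We have $v_Q\le\mu(Q\cap F)$, and $v_Q\le V_k(x,\sigma)$ for $x\in Q$. Hence
$$v_Q^2\le\mu^*_Q\int_{Q\cap F}\frac{V_k(x,\sigma)}{\mu^*(x,\sigma)}\,d\mu(x).$$
Bounded overlap gives $\sum_Q\mu_Q^*\le C\sum_j2^{-j(n+1)}2^{jn}\le C$. By Cauchy–Schwarz, $\sum_Qv_Q\le Ce(\sigma)^{1/2}$.

Let $H(\sigma)$ be the entropy of this grid under $\mu|_F/\mu(F)$. Divide each cube into $M^n$ equal subcubes, where $M\ge2$ is an integer. The points within distance $\sigma/M$ of the best plane for their cube occupy at most $C_nM^k$ of its subcubes. The other points have total probability at most $CM^2e(\sigma)^{1/2}/\mu(F)$. Therefore
$$H(\sigma/M)-H(\sigma)\le\log(2C_nM^k)+C_{M,F}\,e(\sigma)^{1/2}.$$
For almost every $\sigma_0\in(0,1)$, we have $\sum_ie(\sigma_0M^{-i})<\infty$. For such a $\sigma_0$,
$$\limsup_{i\to\infty}H(\sigma_0M^{-i})/i\le k\log M+\log(2C_n).$$
The mass bound on $F$ gives $H(\sigma)\ge(k+\alpha)\log(1/\sigma)-C$. These estimates contradict each other for large $M$.

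The last assertion follows from Theorem C(2), since $r$ is an integer. $\square$

### C.5 Proof of Proposition 4

**Step 1: good points.** Almost every $x\in E$ satisfies (9) and the following three properties.

- **(G1)** The measures $\rho^{-k}\mu(x+\rho\,\cdot)$ converge vaguely to $\theta\mathcal H^k|_T$, with $0<\theta<\infty$. Consequently there is $A$ such that $\mu(B(x,\rho))\le A\rho^k$ for all $\rho$, and $\mu(B(x,\rho))\ge\rho^k/A$ for $\rho\le1$.
- **(G2)** We have $\int_0^\infty\beta_\mu(x,\rho)^2\,d\rho/\rho<\infty$.
- **(G3)** There are $K_0\ge1$ and arbitrarily small $\tau$ such that $|\Phi_{\sigma,\tau}(x)-x|\le K_0\tau$ for all $0<\sigma\le\tau$.

Property (G1) follows from Theorem C(1) and (4).

For $k=0$, (G2) is (4). For $k\ge1$, we must extend Theorem A to account for the mass outside $E$. Almost all of $E$ is covered by countably many compact sets $F\subset E$ on which $A$ is bounded and for which $F=\operatorname{supp}(\mu|_F)$. Fix one, and put $\varrho(z)=\operatorname{dist}(z,F)$.

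Define $\tilde\mu$ by leaving $\mu|_F$ in place and spreading the mass at each $z\notin F$ over $F\cap B(z,2\varrho(z))$, in proportion to $\mu|_F$. Then $\mu|_F\le\tilde\mu\ll\mu|_F$, so $\tilde\mu$ is a finite rectifiable measure. For $x\in F$, mass in $B(x,\rho)$ stays in $B(x,3\rho)$. Hence
$$\beta_\mu(x,\rho)^2\le C\beta_{\tilde\mu}(x,3\rho)^2+8\rho^{-k-2}\int_{B(x,\rho)}\varrho^2\,d\mu.$$
Theorem A handles the first term. Since $\mu(F\cap B(z,\rho))\le A(2\rho)^k$, the integral of the second term against $d\mu|_F(x)\,d\rho/\rho$ is at most
$$CA\int_{F^c}\varrho(z)^2\int_{\varrho(z)}^\infty\rho^{-3}\,d\rho\,d\mu(z)<\infty.$$
This proves (G2).

For (G3), let $g_\tau(z)=\tau^{-1}\mathbb E[|X_\tau-X_0|\mid X_0=z]$. By (6), $\int g_\tau\,d\mu\le\sqrt n$. Its centered maximal function therefore satisfies $\mu(\mathcal Mg_\tau>\lambda)\le C_n/\lambda$, uniformly in $\tau$. By Fatou's lemma, for almost every $x$ there is a finite $\lambda$ with $\mathcal Mg_\tau(x)\le\lambda$ for infinitely many $\tau=2^{-j}$.

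Fix such a $\tau$ and any $\sigma\le\tau$, and condition on $X_0\in B(x,\sigma)$. The event $|X_\tau-X_0|>3\lambda\tau$ has probability at most $1/3$. By (G1) and Lemma C.1, so does the event $|X_\sigma-x|>R\sigma$, for some $R$ depending only on $A$ and $n$. Some trajectory avoids both events. Comparing with it by (7) gives
$$|\Phi_{\sigma,\tau}(x)-x|\le(R+3\lambda+1)\tau.$$

**Step 2: rescaling.** Fix a good point $x$. Constants may now depend on $x$. Put
$$s=-\log\sigma,\qquad\xi=(y-x)/\sigma,\qquad\mu_s=\sigma^{-k}\mu(x+\sigma\,\cdot),\qquad B_K=B(0,K).$$
Equation (1) becomes

$$\dot\xi=b_s(\xi),\tag{12}$$

where $b_s(\xi)$ is the mean of the probability measure proportional to $e^{-|u-\xi|^2/2}\mu_s(du)$. Its Jacobian $\Gamma_s(\xi)$ is the covariance of that measure. Distances between solutions of (12) increase with $s$.

Let $P$ be the orthogonal projection onto $T$, and let $N=I-P$. The growth bound in (G1) controls the Gaussian tails, so as $s\to\infty$,

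$$b_s(\xi)\to P\xi,\qquad\Gamma_s(\xi)\to P,\qquad\text{locally uniformly in }\xi.\tag{13}$$

**Step 3: moving planes.** For large $s$ we construct orthogonal projections $P_s\to P$, with $N_s=I-P_s$, and numbers $a_s\ge0$ such that

$$\omega_s^2:=\int_s^\infty a_{s'}^2\,ds'<\infty,\qquad\|\dot P_s\|\le Ca_s,\qquad\sup_{\xi\in B_K}\operatorname{tr}\big(N_s\Gamma_s(\xi)\big)\le C_Ka_s^2.\tag{14}$$

Write $u=(u',u'')\in T\oplus T^\perp$. Define
$$a_s^2=\min_\Lambda\int|u''-\Lambda(u')|^2e^{-|u|^2/4}\,d\mu_s,$$
where $\Lambda:T\to T^\perp$ ranges over affine maps. By (G1) and compactness, two bounds hold for all large $s$:

- (i) $\|\Lambda\|^2\le C\int_{B_1}|\Lambda(u')|^2d\mu_s$ for every affine $\Lambda$, in a fixed norm on affine maps.
- (ii) $\int_{B_1}\operatorname{dist}(u,L)^2d\mu_s\ge1/C$ for every $k$-plane $L$ that is not a graph over $T$ of slope less than $1$.

Put $\beta_i=\beta_\mu(x,2^ie^{-s})$. The best plane for $\mu_s$ in $B_{2^i}$ has squared error $2^{i(k+2)}\beta_i^2$. If it is a graph of slope less than $1$, let $\Lambda_i$ be the corresponding map. Otherwise take $\Lambda_i=0$ and use (ii) with the growth bound. In both cases,
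$$\int_{B_{2^i}}|u''-\Lambda_i(u')|^2d\mu_s\le C4^{i(k+2)}\beta_i^2.$$
By (i), $\|\Lambda_i-\Lambda_0\|^2\le C4^{i(k+2)}(\beta_0^2+\beta_i^2)$. Using $\Lambda_0$ as a competitor and summing over annuli gives
$$a_s^2\le C\sum_{i\ge0}e^{-4^i/16}\,8^{i(k+2)}(\beta_0^2+\beta_i^2).$$
This is integrable in $s$ by (G2).

Write the minimizer as $u'\mapsto e^s\alpha_s+S_su'$. By (i) and (G1), it is unique and $S_s\to0$. In the coordinates $z=e^{-s}u$, centered at $x$, the pair $(\alpha_s,S_s)$ solves the normal equations
$$\int(z''-\alpha_s-S_sz')\otimes(1,z')\,e^{-e^{2s}|z|^2/4}\,\mu(x+dz)=0.$$
So it is smooth in $s$. Differentiate these equations and test against the affine map $\Psi(u')=e^s\dot\alpha_s+\dot S_su'$. This gives
$$\int|\Psi|^2e^{-|u|^2/4}d\mu_s=-\int\big\langle u''-e^s\alpha_s-S_su',\,\Psi\big\rangle\frac{|u|^2}2e^{-|u|^2/4}d\mu_s\le Ca_s\|\Psi\|.$$
By (i), $\|\dot S_s\|\le Ca_s$.

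Let $P_s$ project onto the graph of $S_s$. The derivative bound in (14) follows. For $\xi\in B_K$, the posterior has density at most $C_Ke^{-|u|^2/4}$ with respect to $\mu_s$. Its variance in the directions $N_s$ is at most its mean squared distance from the fitted affine plane. This gives the last bound in (14).

**Step 4: normal distances are nearly preserved.** For each $K$ there is $s_K$ with the following property. If two solutions of (12) stay in $B_K$ on $[s,S]$, where $s\ge s_K$, then their difference $w$ satisfies

$$-C_K\omega_s|w_S|^2\le|w_s|^2-|N_Sw_S|^2\le\big(e^{-(S-s)}+C_K\omega_s\big)|w_S|^2.\tag{15}$$

We have $\dot w=\bar\Gamma w$, where $\bar\Gamma$ is the average of $\Gamma$ over the segment between the solutions. Choose $s_K$ so that $\omega_{s_K}\le1$ and $\|\Gamma_{s'}(\xi)-P_{s'}\|\le1/4$ for $s'\ge s_K$ and $\xi\in B_K$. Normalize $|w_S|=1$, so that $|w|\le1$ on $[s,S]$.

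At time $s'$ put $v=|N_{s'}w|^2$ and $q=|P_{s'}w|^2$. By (14), $|\bar\Gamma^{1/2}N_{s'}w|\le C_Ka$. The derivative of an orthogonal projection exchanges its range and kernel, so $|\langle w,\dot P_{s'}w\rangle|\le Ca\sqrt q$. Hence
$$|\dot v|\le C_K(a^2+a\sqrt q),\qquad\dot q\ge\tfrac32q-C_Ka\sqrt q\ge q-C_Ka^2.$$
The second inequality gives
$$q_s\le e^{-(S-s)}+C_K\omega_s^2,\qquad\int_s^Sq\le C_K.$$
The first inequality and Cauchy–Schwarz then give $|v_s-v_S|\le C_K\omega_s$. This proves (15).

**Step 5: confinement.** Let $\eta^S$ solve (12) with $\eta^S(S)=0$, and put $K=4K_0$. By (G3), we can choose $s_0\ge s_K$ with
$$|\eta^S(s_0)|\le K/4\qquad\text{for all }S\ge s_0.$$
Take $s_0$ so large that, for $s\ge s_0$,
$$C_K\omega_s\le\tfrac14,\qquad\|P_s-P\|\le\tfrac14,\qquad\sup_{\xi\in B_K}|b_s(\xi)-P\xi|\le K/4.$$
We claim that

$$|\eta^S(s)|<K\qquad\text{for all }s_0\le s\le S.\tag{16}$$

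The function $S\mapsto\max_{[s_0,S]}|\eta^S|$ is continuous and vanishes at $s_0$. If (16) fails, take the first $S$ at which it equals $K$. Let the maximum be attained at $s_*$.

On $[s_0,S]$ we have $|\frac d{ds}P\eta^S-P\eta^S|\le K/4$, and $P\eta^S(S)=0$. Integrating backward gives $|P\eta^S(s_*)|\le K/4$. Therefore
$$|P_{s_*}\eta^S(s_*)|\le K/2,\qquad|N_{s_*}\eta^S(s_*)|^2\ge3K^2/4.$$
Both $\eta^S$ and $\eta^{s_*}$ stay in $B_K$ on $[s_0,s_*]$, and their difference at $s_*$ is $\eta^S(s_*)$. By (15),
$$|\eta^S(s_0)-\eta^{s_*}(s_0)|^2\ge\tfrac34K^2-\tfrac14K^2=\tfrac12K^2.$$
The left side is at most $K^2/4$ by the choice of $s_0$. This contradiction proves (16).

**Step 6: the limit.** Let $F_{S,s}(g)$ be the position at time $s$ of the solution that equals $g$ at time $S$. For $s\le S$ this map is 1-Lipschitz. By (16),
$$|F_{S,s}(g)|\le K+|g|\qquad(s_0\le s\le S).$$
Take $S_i=-\log\sigma_i$ from (9), and pass to a subsequence along which $F_{S_i,s_0}$ converges locally uniformly. By continuity of the flow, $F_{S_i,s}\to F_s$ for every $s$.

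Each curve $s\mapsto F_s(g)$ solves (12) and is bounded as $s\to\infty$. By (9), $x+\sigma F_s(G)$ has law $\nu^x_\sigma$.

For $g,g'\in B_R$, apply (15) in $B_{K+R}$ and let $i\to\infty$. For large $s$ we obtain
$$\Big||F_s(g)-F_s(g')|^2-|N(g-g')|^2\Big|\le C_{K+R}\,\omega_s|g-g'|^2.$$
Thus $|F_s(g)-F_s(g')|$ increases to $|N(g-g')|$. In particular $F_s(g)=F_s(Ng)$. The restriction of $F_s$ to $T^\perp$ is injective, because solutions that meet at one time coincide at all times.

Identify $T^\perp$ with $\mathbb R^{n-k}$ and set $F^x_\sigma=F_s|_{T^\perp}$. Properties 1–3 follow. Monotone convergence gives $U(x)=\frac12\mathbb E|Z-Z'|^2=n-k$, where $Z'$ is an independent copy of $Z$. The limiting Gram matrices are those of Gaussian differences in $\mathbb R^{n-k}$, so (10) gives $r(x)=n-k$. $\square$

### C.6 Proof of Proposition 5

Proposition 4 gives the assertion on $E_{\rm rect}$.

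Let $F=\{x\in E:r(x)\ge n-k\}$. By Theorem C(1) and (3), at almost every $x\in F$ the measures $\mu$ and $\mu|_F$ have the same upper $k$-density, and it is positive and finite. At such a point, $\mu(B(x,\rho))\le A(x)\rho^k$ for all $\rho$. Hence $\mu^*(x,\rho)\le A(x)\rho^k$, and
$$\beta_{\mu|_F}(x,\rho)^2\le\beta_\mu(x,\rho)^2\le A(x)\frac{V_k(x,\rho)}{\mu^*(x,\rho)}.$$
By Proposition 2 and (4), the square function of $\mu|_F$ is finite almost everywhere. Theorem B shows that $\mu|_F$ is rectifiable. Thus $\mu(F\setminus E_{\rm rect})=0$, and $U\le r\le n-k-1$ almost everywhere on $E\setminus E_{\rm rect}$.

Part (a) now follows from (2). When $k=n-1$ and $\mu(E)=1$, we have $U=\mathbf 1_{E_{\rm rect}}$ almost everywhere. Together with (2) and the monotonicity in Proposition 1(b), this gives part (b). $\square$
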